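# A GLOBALLY CONVERGENT RANDOMIZED ALGORITHM AND THE PARALLEL COMPLEXITY OF STATIONARITY FOR A LIPSCHITZ FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm, using function values only, whose accumulation points are stationary for every locally Lipschitz function on $R^n$. If the function is $L$-Lipschitz with $L$ known, and $\Delta\ge L\delta$ bounds the initial gap, it finds a Goldstein $(\delta,\varepsilon)$-stationary point with high probability in $O\big((n+\ln(L/\varepsilon))^{1/3}\Delta/(\delta\varepsilon)\big)$ rounds of polynomially many simultaneous evaluations. Conversely, if $\Delta\ge L\delta$ and both $n$ and $L/\varepsilon$ exceed a polylogarithmic threshold, every randomized local method with rounds of polynomial size needs $\min\{L^2/\varepsilon^2,n^{1/3}\}\Delta/(\delta\varepsilon)$ rounds, up to logarithmic factors.

## §1. Introduction

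Zhang and Tian [22] made the descent method of Goldstein [12] implementable by a succession of grid searches. They proved that its accumulation points are stationary when $f$ is locally Lipschitz and strictly differentiable almost everywhere. The points of one grid can be evaluated simultaneously, but each search has to wait for the previous one. Their theorem bounds neither the number of searches nor their size. In this paper we keep their conclusion, drop the differentiability hypothesis, and ask how few successive searches of polynomial size suffice for a given accuracy.

Much has been proved since. Burke, Lewis and Overton [5] obtained convergence by random sampling of gradients. Audet, Bouchet and Bourdin [2] showed that a dense "covering" step yields local minimizers without differentiability. For an $L$-Lipschitz function with $f(x_0)-\inf f\le\Delta$, Goldstein's ideal method reaches a $(\delta,\varepsilon)$-stationary point in $\Delta/(\delta\varepsilon)$ steps. For $\Delta\ge L\delta$, and apart from logarithms, the implementable methods known to us multiply this number of successive steps by one of the following factors:

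- $L^2/\varepsilon^2$, for the methods of Zhang et al. [21], Davis et al. [10] and Cutkosky, Mehta and Orabona [9] (see [20] for an anytime method, and Kornowski [14] for a matching sequential lower bound in high dimension);
- $nL/\varepsilon$, for the cutting plane method of [10];
- $\sqrt n\,L/\varepsilon$, for gradient descent with large samples on the smoothed function of Lin, Zheng and Jordan [17].

These methods are randomized. Following Jordan et al. [13], Kornowski [15] and Ding and Yuan [11] showed that deterministic methods need exponentially many evaluations. Parallel complexity has been studied for convex functions in [4, 7, 18] and for smooth functions in [23].

Theorem 1 obtains the factor $(n+\ln(L/\varepsilon))^{1/3}$ with searches of polynomial size. This improves the second and third factors, and improves the first when $n\ll(L/\varepsilon)^6$. Theorem 2 shows that such searches cannot beat $\min\{L^2/\varepsilon^2,n^{1/3}\}$ by more than logarithms, provided $\Delta\ge L\delta$ and $n$, $L/\varepsilon$ exceed a polylogarithmic threshold. This holds even under the hypothesis of [22]. These two bounds are our contribution. The qualitative part of Theorem 1 uses the known device of [2].

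We need the following notions. Norms are Euclidean, and $B(x,r)$ is a closed ball.

**Definition 1.1.** Let $\partial f$ be Clarke's generalized gradient and put
$$\partial_\delta f(x)=\mathrm{co}\bigcup_{y\in B(x,\delta)}\partial f(y).$$
The point $x$ is *stationary* if $0\in\partial f(x)$. It is *$(\delta,\varepsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\varepsilon$.

**Definition 1.2.** An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. Values, derivatives and the whole set $\partial f(x)$ are examples. In a *round of size $Q$*, a method chooses at most $Q$ points, measurably in terms of a random seed and the answers of earlier rounds, and receives the answers at all of them.

**Proposition.** *Let $f$ be locally Lipschitz. The following facts are standard (see [8] for 1 and 2, and [3, Lemma 2.2] for 4).*

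1. *$\partial_\delta f(x)$ is compact and convex, $\nabla f(x)\in\partial f(x)$ whenever the gradient exists, and local minimizers are stationary.*
2. *If $\langle\nabla f,h\rangle\le-c$ almost everywhere on an open set containing $B(x,\delta)$, then $\langle g,h\rangle\le -c$ for all $g\in\partial_\delta f(x)$.*
3. *A standard Gaussian vector $\xi\in R^n$ satisfies $P(\|\xi\|>\sqrt n+s)\le e^{-s^2/2}$ for $s\ge0$.*
4. *If $v$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|X\|\le R$, then $P(|\langle v,X\rangle|\ge sR)\le2e^{-ds^2/2}$ for $0<s<1$.*

## §2. Several Lemmas

Fix $\delta>0$, $0<\varepsilon\le L$ and $\gamma\in(0,1)$. Put
$$\kappa=\frac L\varepsilon,\qquad \rho=2\sqrt n+2\sqrt{2\ln(16\kappa)},\qquad \sigma=\frac\delta\rho,\qquad k=\lceil\rho^{2/3}\rceil, \tag{2.1}$$
$$D=\frac{\delta}{4k},\qquad \beta=\frac{\delta}{2k^2\varepsilon},\qquad \omega=\frac{\varepsilon}{64\kappa},$$
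$$N=\lceil32\kappa^3\sqrt k\,\rceil,\qquad T=\lceil66k\kappa\rceil,\qquad M=\Big\lceil\frac{400n^2L^2NT}{\gamma\omega^2}\Big\rceil .$$
Note that $\sigma\ge\delta k^{-3/2}$. In the four lemmas of this section, $f$ is $L$-Lipschitz on $R^n$, $\xi$ is a standard Gaussian vector, and $F(x)=Ef(x+\sigma\xi)$.

**Lemma 1.** *We have $|F-f|\le L\delta/2$, the gradient $\nabla F$ is $(L/\sigma)$-Lipschitz, and $\mathrm{dist}(\nabla F(x),\partial_{\delta/2}f(x))\le\varepsilon/8$.*

*Proof.* First, $|F-f|\le L\sigma\sqrt n\le L\delta/2$. Next,
$$\nabla F(x)=E\nabla f(x+\sigma\xi),\qquad \nabla^2F(x)=\sigma^{-1}E[\nabla f(x+\sigma\xi)\xi^T],$$
which gives $\|\nabla^2F\|\le L/\sigma$. Finally, the event $\sigma\|\xi\|\le\delta/2$ fails with probability at most $1/(16\kappa)$. The conditional mean of $\nabla f(x+\sigma\xi)$ on this event lies in $\partial_{\delta/2}f(x)$, and it differs from $\nabla F(x)$ by at most $2L/(16\kappa)=\varepsilon/8$. ∎

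Samples drawn around $y$ can be reweighted to estimate $\nabla F$ anywhere in $B(y,\sigma)$. This idea comes from parallel convex optimization [4, 7], where it also leads to a power $n^{1/3}$. We combine it with the derivative-free formula of [19] and define
$$G(y,a,\xi)=\frac{f(y+\sigma\xi)-f(y)}{\sigma}\,e^{\langle a,\xi\rangle-\|a\|^2/2}\,(\xi-a).$$

**Lemma 2.** *If $\|a\|\le1$, then $EG(y,a,\xi)=\nabla F(y+\sigma a)$ and $E\|G(y,a,\xi)\|^2\le400n^2L^2$.*

*Proof.* Shifting the Gaussian by $a$ gives
$$EG=\sigma^{-1}E[(f(y+\sigma a+\sigma\xi)-f(y))\xi]=\nabla F(y+\sigma a).$$
Shifting it by $2a$ and using $E\|\xi\|^4\le3n^2$ gives
$$E\|G\|^2\le L^2e^{\|a\|^2}E\big[\|\xi+2a\|^2\|\xi+a\|^2\big]\le eL^2(3^{1/4}\sqrt n+2)^4\le400n^2L^2.\qquad ∎$$

The next procedure follows the system $\dot x=p-\beta\nabla F(x)$, $\dot p=-\beta\nabla F(x)$, a form of the Hessian-damped dynamics of [1]. Restarting, and certifying stationarity by an average of gradients along the path, are in the spirit of [9, 16]. Each round samples around the segment predicted by the current momentum $p$. We shall see that the path cannot leave the sampled tube early without losing a definite amount of energy.

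**Procedure** $A(x;\delta,\varepsilon,\gamma)$.

Step 0: Set $p=0$, $z=x$, $m=0$.

Step 1: If $T$ rounds have been made, return $x$. Otherwise set $\bar p=p$ and $y_r=x+rp/N$ for $0\le r<N$. Draw independent standard Gaussian vectors $\xi_{r,s}$, $1\le s\le M$. In one round, evaluate $f$ at all points $y_r$ and $y_r+\sigma\xi_{r,s}$. Set $l=0$.

Step 2: Let $g$ be the projection onto $B(0,L)$ of $M^{-1}\sum_sG(y_l,(x-y_l)/\sigma,\xi_{l,s})$. Replace $(x,p)$ by
$$\big(x+(p-\beta g)/N,\ \ p-\beta g/N\big), \tag{2.2}$$
and increase $l$ and $m$ by one.

Step 3: If $\|p\|>D$, set $p=0$, $z=x$, $m=0$ and go to Step 1.

Step 4: If $m=kN$, return $z$.

Step 5: If $\|p-\bar p\|>\sigma/2$ or $l=N$, go to Step 1. Otherwise go to Step 2.

**Lemma 3.** *Whenever Step 2 is entered,*
$$\|p\|\le D,\qquad\|x-y_l\|\le\sigma,\qquad\|x-z\|\le\delta/2. \tag{2.3}$$
*With probability at least $1-\gamma$, every $g$ computed in Step 2 satisfies, before the update,*
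$$\|g-\nabla F(x)\|\le\omega. \tag{2.4}$$

*Proof.* Steps 3–5 ensure that $\|p\|\le D$, $\|p-\bar p\|\le\sigma/2$, $l<N$ and $m<kN$ on entry. By (2.2), the increment of $x$ equals $p/N$ plus the increment of $p$. Thus, if $p_0=\bar p,p_1,\dots,p_l$ are the momenta of the current round,
$$x-y_l=\frac1N\sum_{r<l}(p_r-\bar p)+(p_l-\bar p),$$
and this has norm at most $\sigma$. Summing instead from the moment when $z$ was last set gives $\|x-z\|\le(k+1)D\le\delta/2$.

On entry, $x$ and $y_l$ depend only on earlier rounds and on the samples $\xi_{r,s}$ with $r<l$. Condition on these. Since $\nabla F(x)\in B(0,L)$, the projection does not increase the error. By Lemma 2 and Chebyshev's inequality, (2.4) fails with probability at most $400n^2L^2/(M\omega^2)\le\gamma/(NT)$. Step 2 is executed at most $NT$ times. ∎

**Lemma 4.** *Let the procedure start at $x^0$, and suppose that (2.4) always holds.*

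(1) *A point $z$ returned in Step 4 is $(\delta,\varepsilon)$-stationary.*

(2) *A point $x$ returned in Step 1 satisfies $f(x)\le f(x^0)-L\delta$.*

*Proof.* (1) Let $\bar g$ be the mean of the last $kN$ vectors $g$. Then $p=-\beta k\bar g$, so $\|\bar g\|\le D/(\beta k)=\varepsilon/2$. By (2.3), (2.4) and Lemma 1, each of these vectors is within $\omega+\varepsilon/8$ of the convex set $\partial_\delta f(z)$. The same is then true of $\bar g$, and $\varepsilon/2+\omega+\varepsilon/8<\varepsilon$.

(2) Consider the energy $\mathcal H=F(x)+\|p\|^2/(2\beta)$. In Step 2 we have
$$\|p-\beta g\|\le D+\beta L\le U:=\delta\kappa/k.$$
By Lemma 1 and (2.4), the update increases $F$ by at most
$$\frac{\langle g,p-\beta g\rangle}{N}+\frac{\omega U}{N}+\frac{LU^2}{2\sigma N^2}.$$
It changes $\|p\|^2/(2\beta)$ by $-\langle g,p\rangle/N+\beta\|g\|^2/(2N^2)$. Our parameters give $\omega U=\delta\varepsilon/(64k)$ and $LU^2/(2\sigma N)\le\delta\varepsilon/(64k)$. Hence one update changes $\mathcal H$ by at most
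$$-\frac{\beta\|g\|^2}{2N}+\frac1N\cdot\frac{\delta\varepsilon}{32k}. \tag{2.5}$$

We divide the $T$ rounds into three kinds.

(i) The round ends in Step 3. Resetting $p$ lowers $\mathcal H$ by at least $D^2/(2\beta)=\delta\varepsilon/16$.

(ii) The round ends in Step 5 with $\|p-\bar p\|>\sigma/2$. Here $p-\bar p=-(\beta/N)\sum g$, with at most $N$ terms. By the Cauchy–Schwarz inequality,
$$\sum\frac{\beta\|g\|^2}{2N}\ge\frac{\|p-\bar p\|^2}{2\beta}\ge\frac{\sigma^2}{8\beta}\ge\frac{\delta\varepsilon}{4k}.$$

(iii) Any other round increases $m$ by $N$. Since Step 4 never returns, at most $k-1$ such rounds occur without an intervening reset.

Let $T_1$ and $T_2$ count the first two kinds. Then
$$T\le T_1+T_2+(k-1)(T_1+1)\le kT_1+T_2+k.$$
By (2.5), the total decrease of $\mathcal H$ is at least
$$\frac{\delta\varepsilon}{16k}(kT_1+T_2)-\frac{T\delta\varepsilon}{32k}\ge\frac{T\delta\varepsilon}{32k}-\frac{\delta\varepsilon}{16}\ge2L\delta .$$
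Initially $\mathcal H=F(x^0)$, and always $\mathcal H\ge F(x)$. So $F(x)\le F(x^0)-2L\delta$, and Lemma 1 gives the claim. ∎

## §3. The Algorithm and its Global Convergence

**Algorithm.**

Parameters: $\delta_0>0$, $0<\varepsilon_0\le L$, $\gamma\in(0,1)$, and a sequence $u_0,u_1,\dots$ dense in $B(0,\delta_0)$. Put $\delta_j=2^{-j}\delta_0$ and $\varepsilon_j=2^{-j}\varepsilon_0$.

Data: $x_0\in R^n$.

Step 0: Set $i=j=0$.

Step 1: Compute $z=A\big(x_i;\delta_j,\varepsilon_j,\gamma/(2(i+1)^2)\big)$.

Step 2: In one round, evaluate $f$ at $x_i$, $z$ and $x_i+u_0,\dots,x_i+u_j$. Let $x_{i+1}$ be one of these points with the least value.

Step 3: If $f(z)>f(x_i)-L\delta_j$, output $z_j=z$ and increase $j$ by one.

Step 4: Increase $i$ by one and go to Step 1.

**Remark.** The points $x_i+u_l$ play the part of the covering step of [2]. They are needed only for part (1) below. That part holds for any fixed choice of the vectors $\xi$, and so also for a deterministic algorithm.

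**Theorem 1.** (1) *Let $f$ be locally Lipschitz. For all admissible parameters and every outcome of the sampling, each iteration ends after finitely many evaluations and $f(x_i)$ is nonincreasing. Every accumulation point $\hat x$ of $\{x_i\}$ minimizes $f$ on $B(\hat x,\delta_0)$. In particular, $0\in\partial f(\hat x)$.*

(2) *Let $f$ be $L$-Lipschitz on $R^n$, with $f(x_0)-\inf f\le\Delta$. Let $k_j=O\big((n+\ln(L/\varepsilon_j))^{1/3}\big)$ be the number $k$ of (2.1) for $\varepsilon_j$. Then each $z_j$ is output after at most*
$$136\,k_j\,\frac{\Delta+L\delta_j}{\delta_j\varepsilon_j} \tag{3.1}$$
*rounds, whose size is bounded by a polynomial in $n$, $L/\varepsilon_j$, $\Delta/(L\delta_j)$ and $1/\gamma$. With probability at least $1-\gamma$, the point $z_j$ is $(\delta_j,\varepsilon_j)$-stationary for every $j$.*

*Proof.* (1) The procedure makes at most $T$ finite rounds, whatever $f$ is, and Step 2 gives monotonicity. Let $x_i\to\hat x$ along a subsequence. Then $f(x_i)\ge f(\hat x)$ for all $i$.

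An iteration which leaves $j$ unchanged lowers $f$ by at least $L\delta_j$. Hence $j\to\infty$. For each $l$ and all large $i$ we therefore have
$$f(\hat x)\le f(x_{i+1})\le f(x_i+u_l).$$
Passing to the limit along the subsequence gives $f(\hat x)\le f(\hat x+u_l)$. The claim follows by density.

(2) At most $\Delta/(L\delta_s)+1$ iterations use the accuracy $(\delta_s,\varepsilon_s)$. Each takes at most $T+1\le68k_sL/\varepsilon_s$ rounds. Summing the geometric series over $s\le j$ gives (3.1).

A round of iteration $i$, at accuracy index at most $j$, has size
$$O\big(n^2k_j^2(L/\varepsilon_j)^{11}(i+1)^2/\gamma\big).$$
Until $z_j$ is output, $i+1\le2\Delta/(L\delta_j)+j+1$. Also $j\le\log_2(L/\varepsilon_j)$. This proves the bound on the size.

By Lemma 3, (2.4) holds in all calls of the procedure, except with probability at most $\sum_i\gamma/(2(i+1)^2)<\gamma$. When it holds, Lemma 4(2) shows that a point output in Step 3 was returned in Step 4 of the procedure. Lemma 4(1) then applies. ∎

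We have not tried to lower the degree of the polynomial. The gain is in the number of rounds, and no gain in the total number of evaluations is claimed.

## §4. Worst-Case Examples

We now construct functions on which every method needs many rounds. Hiding a chain of random vectors, so that each round reveals only one, goes back to Nemirovski [18]. Mapping the queries into a ball and adding a penalty is as in [6]. We arrange many short chains along a binary tree in such a way that only one of them affects the function on any unit ball.

**Example.** Fix integers $J,q\ge1$, and suppose that $d=\lfloor n/(2J+2)\rfloor\ge2q$. Put
$$\Lambda=200J,\qquad E_j=\Lambda^2(2+9/\Lambda)^j,\qquad\tau_j=E_j/\Lambda,\qquad S_j=E_j+7\tau_j .$$
Then
$$\tau_j\ge\Lambda,\qquad E_{j+1}=E_j+2\tau_j+S_j,\qquad S_J\le2^{J+1}\Lambda^2. \tag{4.1}$$

Take a complete binary tree whose leaves have height $0$ and whose root has height $J$. Fix $2J+2$ mutually orthogonal $d$-dimensional subspaces $V$ of $R^n$, each with a radius $R_V$ and a weight $P_V$, as follows.

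- For each $j<J$, one subspace serves all left children of height $j$, and another serves all right children of height $j$. One more serves the root. At height $j$ we put $R_V=E_j$ and $P_V=\Lambda$.
- The last subspace $V_*$ has $R_{V_*}=100\Lambda$ and $P_{V_*}=\sqrt q$.

Let $x_V$ be the component of $x$ in $V$, and let $X_V(x)$ be the projection of $x_V$ onto $B(0,R_V)$. Each node $I$ carries a unit vector $w_I$ in its subspace $V$, and we put $y_I=\langle w_I,X_V\rangle$. The maps $X_V$ and $y_I$ are $1$-Lipschitz.

Each leaf $I$ also carries its own orthonormal vectors $v_1,\dots,v_q\in V_*$. Let $c_i=\sqrt q$ for $i<q$, and $c_q=1$. With "med" denoting the median, define
$$t_i=c_i\langle v_i,X_{V_*}\rangle,\qquad s_1=t_1,\qquad s_i=\mathrm{med}\{t_i-i/q,\ s_{i-1},\ t_i+i/q\}\quad(2\le i\le q).$$
Thus $|s_i-t_i|\le i/q\le1$. For this leaf put
$$a_I=s_q+E_0-2.$$
For a node $I$ of height $j\ge1$, with left child $I'$ and right child $I''$, put
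$$a_I=\min\{\psi_{I'},\ \psi_{I''}+S_{j-1}\}.$$
For every node $I$, of height $j\ge0$, put
$$\psi_I=\max\Big\{\min\{a_I+(y_I-\tau_j)_+,\ \ E_j+\tau_j+y_I\},\ \ \Lambda(y_I-\tau_j)\Big\}. \tag{4.2}$$
Finally, let
$$f(x)=-\min\{\psi_{\rm root},S_J\}+\sum_V2P_V(\|x_V\|-R_V)_+ . \tag{4.3}$$

At a leaf, $a_I\ge\Lambda^2-100\Lambda-3\ge0$. Also $y_I\ge-E_j$ at every node of height $j$. By induction, all $a_I$ and $\psi_I$ are nonnegative. Hence
$$f(0)-\inf f\le S_J. \tag{4.4}$$
The function $f$ is Lipschitz and semialgebraic. It is therefore $C^1$ outside a closed null set, and it satisfies the hypothesis of [22].

We order the vectors recursively. The list of a leaf is $v_1,\dots,v_q,w_I$. The list of any other node is that of $I'$, then that of $I''$, then $w_I$. The list of the root has $K=q2^J+2^{J+1}-1$ members.

Call $v_i$ *small at $x$* if $|t_i(x)|<1/(2q)$. Call $w_I$ *small at $x$* if $|y_I(x)|<\tau_j$, where $j$ is the height of $I$. Let $\Omega_m$ be the open set on which the vectors numbered $m,\dots,K$ are all small.

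**Lemma 5.** *For $1\le m\le K$, there is a Lipschitz function $f^{(m)}$, determined by the first $m$ vectors, such that $f=f^{(m)}$ on $\Omega_m$.*

*Proof.* Where $w_I$ is small, (4.2) becomes
$$\psi_I=\min\{a_I,\ E_j+\tau_j+y_I\},\qquad E_j<E_j+\tau_j+y_I<E_j+2\tau_j. \tag{4.5}$$
We prove the following by induction on the height. If the list of $I$ contains the $m$-th vector, then on $\Omega_m$ the function $\psi_I$ is given by a formula involving only the first $m$ vectors. This is clear if the $m$-th vector is $w_I$, so suppose that it comes earlier.

Let $I$ be a leaf, and let the $m$-th vector be $v_i$. On $\Omega_m$ we have $|s_i|<(i+\frac12)/q$. Hence $|s_i-t_r|<r/q$ for all $r>i$, and so $s_q=s_i<2$. Thus $a_I<E_0$, and (4.5) gives $\psi_I=s_i+E_0-2$.

Let $I$ have height $j\ge1$. The vector $w_{I''}$ is small on $\Omega_m$, so (4.5) and (4.1) give
$$a_I<E_{j-1}+2\tau_{j-1}+S_{j-1}=E_j.$$
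Hence $\psi_I=a_I$. If the $m$-th vector is in the list of $I''$, then $\psi_{I'}$ involves only earlier vectors, and the induction hypothesis applies to $\psi_{I''}$. If it is in the list of $I'$, then $w_{I'}$ is small. In that case $\psi_{I'}<S_{j-1}$, so $a_I=\psi_{I'}$, and the induction hypothesis applies again.

Substituting the formula for the root into (4.3) gives $f^{(m)}$. ∎

**Lemma 6.** *The Lipschitz constant of $f$ is at most $3(q+3J\Lambda^2)^{1/2}$. If $w_{\rm root}$ is small at $\bar x$, then every element of $\partial_{1/2}f(\bar x)$ has norm at least $1/(16\sqrt J)$.*

*Proof.* (i) *The gradient.* At a point $x$, read (4.3) from the top down. At each minimum, maximum and positive part, choose by a fixed rule an argument that attains it. Say that $x$ *visits* $I$ if this reading reaches $\psi_I$. Say that $x$ *enters* $I$ if it then chooses $a_I+(y_I-\tau_j)_+$.

If $x$ enters a leaf, its *active index* is the last $i\ge2$ with $s_i\ne s_{i-1}$, or $1$ if there is none. For this index, $s_q$ is one of $t_i$, $t_i\pm i/q$, and
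$$t_r\le s_q+1\quad\text{for all } r\ge i, \tag{4.6}$$
because $s_r=s_q$ for those $r$.

The visited nodes form a path. The reading therefore expresses $f(x)$ as one of finitely many functions of the form
$$\text{const}+\sum_V\big[-\alpha_V\langle b_V,X_V\rangle+2P_V(\|x_V\|-R_V)_+\big]. \tag{4.7}$$
For the subspace of a visited node $I$, we have $b_V=w_I$ and $\alpha_V\in\{0,1,\Lambda\}$. If a leaf is entered with active index $i$, then $b_{V_*}=c_iv_i$ and $\alpha_{V_*}=1$. All other terms $\alpha_Vb_V$ vanish. Thus $\|\alpha_Vb_V\|\le P_V$. If the root is visited, the term at which the reading stops has $\alpha_V\ge1$.

Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. So for almost all $x$, the gradient $\nabla f(x)$ is that of the function (4.7) chosen at $x$. Its component in $V$ has norm at most $3P_V$. This gives the Lipschitz constant.

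(ii) *The nodes seen from a unit ball.* Let $\mathcal U$ be the open unit ball about $\bar x$. On $\mathcal U$ we have $y_{\rm root}<\tau_J+1$, so $\psi_{\rm root}<S_J$. Thus every point of $\mathcal U$ visits the root.

Suppose that some $x\in\mathcal U$ enters a node $I$ of height $j$. Comparing the three terms of (4.2) at $x$ gives
$$a_I(x)\le E_j+2\tau_j,\qquad(\Lambda-1)(y_I(x)-\tau_j)\le(\Lambda+2)\tau_j. \tag{4.8}$$
The function $y_I$ varies by at most $2$ on $\mathcal U$. Since $\Lambda(\Lambda+2)\le(\Lambda-1)(\Lambda+4)$, throughout $\mathcal U$ we have
$$\Lambda(y_I-\tau_j)\le(\Lambda+4)\tau_j+2\Lambda\le E_j+6\tau_j,$$
and consequently $E_j+\tau_j+y_I\le E_j+4\tau_j$. Hence $\psi_I<S_j$ on $\mathcal U$. If $I$ is a left child, it follows that no point of $\mathcal U$ visits its sibling.

By induction from the root, at most one node of each height is entered from $\mathcal U$. Every visited node other than the root is a child of an entered node. Therefore each subspace $V\ne V_*$ serves at most one node visited from $\mathcal U$, and at most one leaf is entered from $\mathcal U$. Call $V\neq V_*$ *used* if it serves a visited node, and call $V_*$ *used* if a leaf is entered.

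(iii) *A direction in each used subspace.* For each used $V$, we choose a point $x^*\in\mathcal U$ and a vector $u\in V$ with $\|u\|\le\sqrt2$. They will satisfy, for every $b_V$ arising from a visit or entry from $\mathcal U$,
$$\langle b_V,u\rangle=1,\qquad\langle b_V,X_V(x^*)\rangle\le R_V/40. \tag{4.9}$$

Suppose that $V$ serves the visited node $I$ of height $j$. Take $u=w_I$, and let $x^*$ be a point that visits $I$. Then $\psi_I(x^*)\le3E_j$. For the root, this follows from $\psi_{\rm root}<S_J$. For any other node, (4.8) applied to its parent gives $\psi_I(x^*)\le E_{j+1}+2\tau_{j+1}\le3E_j$. By (4.2), $y_I(x^*)\le4\tau_j\le R_V/50$.

For $V=V_*$, take $u=\sum_iv_i/c_i$, with the vectors of the entered leaf. Among the points of $\mathcal U$ that enter this leaf, let $x^*$ have the least active index $i_0$. By (4.8), $s_q(x^*)\le2\Lambda+2$. By (4.6),
$$t_i(x^*)\le2\Lambda+3\le R_V/40\quad\text{for all } i\ge i_0.$$
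These indices include every active index that occurs on $\mathcal U$. This proves (4.9).

Put $h_V=u-2X_V(x^*)/R_V$ if $V$ is used, and $h_V=0$ otherwise. Then $\|h_V\|\le4$, and (4.9) gives $\langle b_V,h_V\rangle\ge1/2$.

(iv) *Descent along $h=\sum_Vh_V$.* Let $x\in\mathcal U$ and let $V$ be used. We differentiate the $V$-term of (4.7) along $h$.

If $\|x_V\|<R_V$, the derivative is at most $-\alpha_V/2$.

If $\|x_V\|>R_V$, put $\nu=x_V/\|x_V\|$ and $\theta=R_V/\|x_V\|$. Since $X_V(x)=R_V\nu$ is within distance $2$ of $X_V(x^*)$,
$$\langle\nu,h_V\rangle\le\sqrt2-2+4/R_V\le-1/2.$$
The derivative equals
$$-\theta\langle\alpha_Vb_V,h_V\rangle+\langle\nu,h_V\rangle\big(2P_V+\theta\langle\alpha_Vb_V,\nu\rangle\big)\le-P_V/2\le-1/2.$$

Unused subspaces contribute nothing, and some used subspace has $\alpha_V\ge1$. Hence $\langle\nabla f,h\rangle\le-1/2$ almost everywhere on $\mathcal U$. Since $\|h\|\le4\sqrt{2J+2}\le8\sqrt J$, part 2 of the Proposition finishes the proof. ∎

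**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\delta>0$, $0<\varepsilon\le L$, $\Delta\ge L\delta$ and $Q\ge1$. Put $\lambda=\ln(3nQ\Delta/(\delta\varepsilon))$, and suppose that $\min\{n,L/\varepsilon\}\ge C\lambda^4$. Consider any randomized method with a local oracle that outputs a point after at most*
$$\frac{c}{\lambda^4}\cdot\frac{\Delta}{\delta\varepsilon}\cdot\min\Big\{\frac{L^2}{\varepsilon^2},\ n^{1/3}\Big\} \tag{4.10}$$
*rounds of size $Q$. Then there is a semialgebraic $L$-Lipschitz function $\tilde f$ on $R^n$, with $\tilde f(0)-\inf\tilde f\le\Delta$, for which the output is $(\delta,\varepsilon)$-stationary with probability at most $1/10$.*

*Proof.* (i) *Parameters.* With $f$ as in (4.3), put
$$\tilde f(x)=64\,\delta\varepsilon\sqrt J\ f(x/(2\delta)).$$
By Lemma 6, a point $x$ is not $(\delta,\varepsilon)$-stationary for $\tilde f$ if $w_{\rm root}$ is small at $x/(2\delta)$.

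By (4.1) and (4.4), $\tilde f(0)-\inf\tilde f\le C_1J^{5/2}2^J\delta\varepsilon$ for an absolute constant $C_1\ge1$. Let $J$ be the largest integer for which this bound is at most $\Delta$. Since $\Delta/(\delta\varepsilon)\ge L/\varepsilon\ge C$, for large $C$ we have
$$1\le J\le2\lambda,\qquad 2^J\ge c_1\lambda^{-5/2}\Delta/(\delta\varepsilon),$$
with an absolute constant $c_1>0$. Take
$$q=\big\lfloor c_2\lambda^{-4/3}\min\{L^2/\varepsilon^2,n^{1/3}\}\big\rfloor .$$
We choose first $c_2$ small and then $C$ large. Then $q\ge1$. The Lipschitz constant of $\tilde f$ is at most $96\varepsilon(Jq+3J^2\Lambda^2)^{1/2}$. This is at most $L$, because $Jq\le2c_2L^2/\varepsilon^2$ and $J^2\Lambda^2=O(\lambda^4)$.

Moreover, $d\ge n/(16\lambda)$, $\Lambda\le400\lambda$ and $q^3\le c_2^3n\lambda^{-4}$. Hence
$$d\ge2q,\qquad\frac{d}{4(200\Lambda)^2q^3}\ge6\lambda. \tag{4.11}$$
Also $K\le3q2^J\le3n\Delta/(\delta\varepsilon)$, so $QK^2\le e^{2\lambda}$. Since $5/2+4/3<4$, the number (4.10) is at most $q2^J\le K-1$ when $c$ is small. We may thus regard the output as a query in a last round, whose number is at most $K$.

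(ii) *Random vectors.* Choose each $w_I$ uniformly on its unit sphere, and the frame of each leaf uniformly among the orthonormal $q$-frames of $V_*$, all independently. Fix the seed of the method, and describe its queries in the variable $x/(2\delta)$.

Consider an auxiliary run in which round $m$ is answered using $f^{(m)}$, scaled in the same way as $f$. In this run the queries of round $m$ depend only on the first $m-1$ vectors. Given those vectors, each later vector is uniform on the unit sphere of a subspace of dimension at least $d-q\ge d/2$.

A vector of the list that lies in $V$ is small whenever its inner product with $X_V$ has modulus less than $R_V/(200\Lambda q^{3/2})$. By part 4 of the Proposition and (4.11), a given vector numbered at least $m$ fails to be small at a given query of round $m$ with probability at most $2e^{-6\lambda}$. Thus, except with probability at most
$$2QK^2e^{-6\lambda}\le2e^{-4}<1/10,$$
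all queries of round $m$ lie in $\Omega_m$, for every $m$.

On this event, Lemma 5 and the locality of the oracle show, by induction on $m$, that the auxiliary run is the true run on $\tilde f$. The last vector $w_{\rm root}$ is then small at the output, so the output is not $(\delta,\varepsilon)$-stationary. Averaging over the seed and the vectors, we obtain one choice of the vectors for which the method succeeds with probability at most $1/10$. ∎

**Corollary.** *There is an absolute constant $A_0$ with the following property. Assume the hypotheses of Theorem 2, with $Q\ge(3n\Delta/(\delta\varepsilon))^{A_0}$, and let the oracle return the value and, where it exists, the gradient. Consider the least number of rounds of size $Q$ that yields a $(\delta,\varepsilon)$-stationary point with probability at least $9/10$, for every $L$-Lipschitz $f$ with $f(0)-\inf f\le\Delta$. This number equals*
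$$\frac{\Delta}{\delta\varepsilon}\min\Big\{\frac{L^2}{\varepsilon^2},\ n^{1/3}\Big\}$$
*up to a factor $O(\lambda^4)$.*

*Proof.* The lower bound is Theorem 2. Theorem 1(2), with $\delta_0=\delta$, $\varepsilon_0=\varepsilon$, $\gamma=1/10$ and $j=0$, gives $O(n^{1/3}\Delta/(\delta\varepsilon))$ rounds, since $\ln(L/\varepsilon)\le\lambda\le n$. Their size is at most $Q$ if $A_0$ is large enough.

For the other term we use the theorem of Davis et al. [10]. For every $L$-Lipschitz $f$ with initial gap at most $\Delta$, their method finds a $(\delta,\varepsilon)$-stationary point with probability at least $1-\gamma$, using $O\big(\Delta L^2\delta^{-1}\varepsilon^{-3}\ln(4\Delta/(\gamma\delta\varepsilon))\big)$ evaluations of values and gradients. We make one evaluation per round. ∎

Under the hypotheses of the Corollary, and up to logarithms, the algorithm of Section 3 is thus optimal in rounds for $n\le(L/\varepsilon)^6$. For larger $n$, rounds of polynomial size save at most logarithmic factors over sequential evaluation.
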